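# Simplex Enclosures with Vertex-Dependent Slopes: a Quadratic Worst-Case Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Messine and Lagouanelle bound a function of $n$ variables on a box by intersecting $n+1$ hyperplanes built at suitable vertices. With a single gradient enclosure, they find these vertices without evaluating any other. We show that this economy can be lost when each vertex has its own slope vector. Suppose that each slope vector points outward in every coordinate. Suppose also that, on the cube, its absolute entries differ by a factor of at most $2^\ell$, where $2^\ell\ge n^2$. To find $n+1$ hyperplanes whose cone has its apex as a lowest point, a deterministic method must inspect $\Omega(n\min\{\ell/\log\ell,\,n\})$ vertices in the worst case. This holds even for tangent planes of smooth convex functions. Conversely, $O(n\min\{\ell,\,n\log\ell\})$ inspections suffice, if other computations are not counted and the apex may lie outside the box. For the special slopes of Hansen's expansion, $n(n+1)/2$ enclosures of partial derivatives are sufficient and generically necessary.

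**Key Words:** Global optimization, Interval slopes, Admissible simplex, Polyhedral cone, Oracle complexity.

## 1 Introduction

This paper concerns the number of evaluations spent on one box by an enclosure method for the problem

$$\text{Minimize } f(x),\quad x\in X, \tag{1}$$

where $X$ is a box in $\mathbb R^n$.

Messine and Lagouanelle [11] use an interval enclosure of the gradient to attach an affine underestimation of $f$ to each vertex of $X$. By sorting $n$ numbers, they select $n+1$ vertices, called an *admissible simplex*, whose hyperplanes meet at the height of a lower bound. After their Algorithm 2, they suggest tightening the bound with slopes or with the expansion of E. Hansen [6].

These sharper coefficients depend on the vertex at which they are computed. The sorting rule then no longer applies, and the simplex has to be searched for. We ask how many vertices this search must inspect.

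We keep the sign assumption of [11] and its optimality condition on the cone. We drop the requirement that the apex lie over the box, which can be impossible to meet with slopes. Let $D(n,\kappa)$ be the deterministic worst-case number of inspections when the absolute entries of each slope vector differ by a factor of at most $\kappa$. Precise definitions are in Sections 2 and 3. For $n\ge2$, $\kappa\ge n^2$ and $\ell=\log\kappa$, we prove

$$c\,n\min\Big\{\frac{\ell}{\log\ell},\ n\Big\}\ \le\ D(n,\kappa)\ \le\ C\,n\min\{\ell,\ n\log\ell\}. \tag{2}$$

Throughout, $\log$ has base 2, and $c,C$ denote positive absolute constants.

The two sides of (2) differ by a factor $O(\log\log\kappa)$. The cost is already superlinear for $\kappa=n^2$, and it is $\Omega(n^2)$ for $\kappa=n^n$. It then nearly stops growing: it stays $O(n^2\log n)$ whenever $\ell$ is polynomial in $n$. The lower bound holds on instances where the apex lies over the centre of the box. For $\ell\le n$ it also holds for randomized methods.

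P. Hansen, Lagouanelle and Messine [7] related the multipliers of an admissible simplex to the Baumann centre, still for a single gradient enclosure. Araya, Trombettoni and Neveu [1] showed that choosing the vertex with the tightest Taylor relaxation is NP-hard. That result concerns computing time. For the number of inspections, we know of no earlier lower bound beyond $n+1$.

The search is also related to optimization with a separation oracle, where accuracy $\varepsilon$ costs about $n\log(1/\varepsilon)$ calls [12]. Exact certificates in that model are studied in [3]. The classical lower bound does not transfer, because our oracle accepts only $2^n$ questions and must cut off a whole orthant each time. Indeed, (2) shows that its analogue $n\log\kappa$ is false here for large $\kappa$, even when $\log\kappa$ is polynomial in $n$.

The closest earlier argument is the $\Omega(n^2/\log n)$ bound of Schurr and Szabó [13] for a different problem, finding the sink of a unique sink orientation. We borrow their plan of charging about $n$ questions for fixing about $\log n$ coordinates. We realize this plan by linear inequalities, and then remove the logarithmic loss.

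Section 2 builds the underestimations. Section 3 defines the search and settles the case of Hansen's expansion. Sections 4 and 5 prove the two sides of (2).

## 2 Underestimating affine functions built from slopes

After an affine change of each variable, $X=[-1,1]^n$. Its vertex set is $V=\{-1,1\}^n$.

An *interval slope* at $s\in V$ is an interval vector $J$ such that $f(x)-f(s)\in(x-s)^TJ$ for all $x\in X$; see [9]. Let $g_i^s$ be the upper endpoint of $J_i$ if $s_i=1$, and its lower endpoint otherwise. Then

$$u_s(x):=f(s)+\langle g^s,x-s\rangle\le f(x),\qquad x\in X. \tag{3}$$

In [11], $J$ is one gradient enclosure $G=\prod_i[L_i,U_i]$, common to all vertices, with $L_i<0<U_i$. The corresponding assumption here is

$$s_i\,g_i^s>0\qquad\text{for all } s\in V \text{ and all } i. \tag{4}$$

It can always be arranged by widening $J$.

A family $(g^s)_{s\in V}$ satisfying (4) is called a *slope system*. It consists of one vector in each open orthant. It has *spread at most* $\kappa$ if

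$$\max_i|g_i^s|\le\kappa\min_i|g_i^s|\qquad\text{for every } s\in V.$$

A vertex $s$ is *compatible* with $x\in\mathbb R^n$ if $s_ix_i\ge0$ for all $i$. In this case

$$\langle g^s,x\rangle=\sum_i|g_i^sx_i|. \tag{5}$$

## 3 Bounding simplexes

**Definition 1.** A set of $n+1$ vertices is a *bounding simplex* if its vectors $g^s$ are affinely independent and there are multipliers $\lambda_s\ge0$ with $\sum\lambda_s=1$ and $\sum\lambda_sg^s=0$.

Affine independence means that the $n+1$ hyperplanes $z=u_s(x)$ meet in a single point $(x_c,z_c)$, the *apex*. By linear programming duality, the multipliers exist exactly when the apex is a lowest point of the cone above these hyperplanes. They are the marginal costs used in [11] to establish admissibility.

The function $\sum\lambda_su_s$ is constant, so (3) gives

$$z_c=\sum\lambda_s\big(f(s)-\|g^s\|_1\big)\le\min_Xf .$$

*Remark.* Bounding simplexes keep the order of accuracy obtained in [11]. Suppose that all $g^s$ lie in $G$. On $[L_i,U_i]$ we have $|t|\le((U_i+L_i)t-2L_iU_i)/(U_i-L_i)$. Averaging with the multipliers gives

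$$\min_Xf-z_c\le\sum_i\frac{2|L_i|U_i}{U_i-L_i}\le\frac12\sum_i(U_i-L_i).$$

**Property 1.** *Let $W\subseteq V$.*

*(a) If some $x$ satisfies $\langle g^s,x\rangle<0$ for all $s\in W$, then $W$ contains no bounding simplex.*

*(b) If no $y\ne0$ satisfies $\langle g^s,y\rangle\le0$ for all $s\in W$, then $W$ contains a bounding simplex. In particular, $V$ contains one.*

*Proof.* In (a), no convex combination of these $g^s$ can vanish. In (b), the separation theorem puts the origin in the interior of their convex hull. By Carathéodory's theorem, the origin is in the hull of an affinely independent subfamily. Complete this subfamily to an affine basis, using zero multipliers. The last assertion follows from (5). ∎

Admissibility in [11] also requires $x_c\in X$. With slopes, this can fail for every simplex.

*Example 1.* Let $f(x)=\max\{|x_1|-x_2-2,\ 5|x_1|+x_2-6\}$. It vanishes at the four vertices, where its gradients are $(\pm1,-1)$ and $(\pm5,1)$. These satisfy (3) and (4). All four hyperplanes pass through $(x_1,x_2,z)=(0,2,-4)$.

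### 3.1 Cost of the search

An *inspection* of $s$ returns $f(s)$ and $g^s$. A method knows $n$ and $\kappa$, and inspects vertices adaptively until the inspected set contains a bounding simplex. Only inspections are counted.

We define $D(n,\kappa)$ as the least worst-case cost of a deterministic method on systems of spread at most $\kappa$. The least worst-case expected cost of a randomized method is $D^{\rm rand}(n,\kappa)$. Clearly

$$n+1\le D^{\rm rand}(n,\kappa)\le D(n,\kappa)\le 2^n.$$

With a single gradient enclosure, two opposite vertices reveal $G$. Theorem 4 of [11] then finishes with $n+1$ inspections in all, whatever the spread.

Every slope system occurs, up to positive scaling of its vectors, for a smooth convex function.

**Property 2.** *Scale a slope system so that $\|g^s\|_1=1$ for all $s$.*

*(a) There is a convex $C^\infty$ function $f\ge0$ with $f(s)=1$ and $\nabla f(s)=g^s$ for all $s\in V$. Each bounding simplex then has apex $(0,0)$.*

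*(b) Let $W\neq\emptyset$ satisfy the hypothesis of Property 1(a). Then some convex $C^\infty$ function has the same values and gradients on $W$, but a negative minimum on $X$.*

*Proof.* For nonempty $W\subseteq V$, put $F_W(x)=\max_{s\in W}\langle g^s,x\rangle$. By (4), $\langle g^s,s\rangle=1$, while $\langle g^t,s\rangle<1$ for $t\ne s$. Thus $F_W(x)=\langle g^s,x\rangle$ near each $s\in W$.

Convolve $F_W$ with a smooth even probability density of small support. The result is smooth and convex, is at least $F_W$, and equals $F_W$ near $W$. It converges uniformly to $F_W$ as the support shrinks.

For (a), take $W=V$. Then $F_V\ge0$ by (5), and $u_s(x)=\langle g^s,x\rangle$. For (b), $F_W$ is negative at a small positive multiple of the given $x$. ∎

Our lower bounds on inspections all rest on Property 1(a). They therefore hold for exact tangent planes, and whether or not $x_c\in X$ is required. By Property 2(b), they also apply to any other way of certifying the bound $f\ge0$ from the inspected data.

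### 3.2 Construction from Hansen's expansion

Hansen's expansion has a triangular structure, for which the cost can be determined exactly.

For a word $w\in\{-1,1\}^i$ with $0\le i<n$, let $G(w)=[L(w),U(w)]$ enclose $\partial f/\partial x_{i+1}$ on the face $x_1=w_1,\dots,x_i=w_i$. Assume $L(w)<0<U(w)$. Starting from the empty vector, define

$$\gamma(w,-1)=(\gamma(w),L(w)),\qquad\gamma(w,1)=(\gamma(w),U(w)).$$

Then $g^s=\gamma(s)$ satisfies (4). Inequality (3) follows from the mean value theorem, by replacing $x_1,\dots,x_n$ successively with $s_1,\dots,s_n$.

**Theorem 2.** *For these slopes, a bounding simplex can be constructed by evaluating $n(n+1)/2$ intervals $G(w)$. If all the interval endpoints are algebraically independent over $\mathbb Q$, the hyperplanes of every bounding simplex involve at least $n(n+1)/2$ of these intervals.*

*Proof.* We use repeated Carathéodory reduction, as in the recombination method of [10]. Suppose that $W_i$ consists of $i+1$ words of length $i$ whose vectors $\gamma(w)$ form an affine basis of $\mathbb R^i$. Suppose also that $\sum\lambda_w\gamma(w)=0$ is a convex combination. For $i=0$, take the empty word.

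Evaluate $G(w)$ for $w\in W_i$. Give $(w,-1)$ and $(w,1)$ the respective weights

$$\lambda_w\frac{U(w)}{U(w)-L(w)},\qquad\lambda_w\frac{-L(w)}{U(w)-L(w)}.$$

The new vectors have mean zero and affinely span $\mathbb R^{i+1}$. Extract $W_{i+1}$ as in the proof of Property 1. Then $W_n$ is a bounding simplex, obtained with $1+2+\dots+n$ evaluations.

Conversely, take a bounding simplex and fix $1\le i<n$. For a word $w$, let $\lambda_w$ be the total multiplier of the vertices beginning with $w$. Suppose that exactly $m$ words of length $i$ have $\lambda_w>0$. These weights sum to one. Hence all $\lambda_w$ with $|w|\le i$ lie in a field $\mathbb F$ generated over $\mathbb Q$ by $m-1$ numbers.

For $1\le k\le i$, coordinate $k$ of $\sum\lambda_sg^s=0$ is a nontrivial linear relation over $\mathbb F$ among the endpoints of the $G(w)$ with $|w|=k-1$. These $i$ relations involve disjoint sets of endpoints. If there are $N$ endpoints in all, adjoining them to $\mathbb F$ gives transcendence degree at most $(m-1)+(N-i)$ over $\mathbb Q$. This degree is at least $N$, so $m\ge i+1$.

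The simplex thus uses at least $i+1$ intervals with $|w|=i$. This also holds for $i=0$, and we sum over $i$. ∎

## 4 Lower bounds on the number of inspected vertices

We maintain many candidates for the vector $x$ of Property 1(a). The candidates are the leaves of a tree, and an inspection eliminates only one of them. Coordinates that no remaining candidate uses are used again at a smaller scale.

### 4.1 Slopes defined by a tree

A *labelled tree* is a finite rooted tree in which each internal node $v$ has one or two children, a label $i(v)\in\{1,\dots,n\}$ and a size $a(v)\in(0,1]$. The labels are distinct. Each edge has a sign. A node with two children is a *fork*, and its two outgoing edges have opposite signs.

A leaf $\beta$ defines a vector $x(\beta)\in[-1,1]^n$. For each ancestor $v$ of $\beta$, coordinate $i(v)$ is $a(v)$ times the sign of the edge from $v$ toward $\beta$. The other coordinates are zero.

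A vertex $s\in V$ *selects* a leaf by walking down from the root and taking, at each fork $v$, the edge of sign $s_{i(v)}$. Let $v_1,\dots,v_p$ be the forks met, in order. The *answer* of the tree to $s$ is the vector $g$ given by

$$g_{i(v_k)}=\frac{n2^k}{a(v_k)}\,s_{i(v_k)}\quad(1\le k\le p),\qquad g_i=s_i\quad\text{for the other } i. \tag{6}$$

It has the signs required by (4).

**Lemma 3.** *Suppose that each path from the root has at most $h$ forks. Put $\rho=2^{h+1}$, and suppose that all sizes are at least $\rho^{-r}$, where $r\ge0$. Then the answer to $s$ satisfies $1\le|g_i|\le n\rho^{r+1}$.*

*Moreover, let $\beta$ be a leaf not selected by $s$, and let $x\in[-1,1]^n$ satisfy*

- *$x_{i(v)}=x(\beta)_{i(v)}$ for each ancestor $v$ of $\beta$;*
- *$|x_{i(v)}|\le\rho^{-r-1}$ for each other internal node $v$.*

*Then $\langle g,x\rangle<0$.*

*Proof.* The first assertion is immediate from (6). The path to $\beta$ leaves the walk of $s$ at some fork $v_k$. The labels of $v_1,\dots,v_k$ contribute

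$$n(2+4+\dots+2^{k-1}-2^k)=-2n$$

to $\langle g,x\rangle$. The later forks are not ancestors of $\beta$, so their labels contribute at most $n(2^{h+1}-2)/\rho<n$. All other coordinates together contribute at most $n$. ∎

*Example 2.* For $n=3$, a complete tree of height two with unit sizes has leaf vectors $(1,1,0)$, $(1,-1,0)$, $(-1,0,1)$ and $(-1,0,-1)$. The vertex $(1,1,1)$ selects the first and receives the answer $(6,12,1)$. The products of this answer with the other three leaf vectors are $-6$, $-5$ and $-7$.

### 4.2 Randomized methods

**Theorem 4.** *Let $n\ge2$, $\kappa\ge n^2$ and $t=\min\{\log\kappa,\,n\}$. Then*

$$D^{\rm rand}(n,\kappa)\ge c\,\frac{nt}{\log t}.$$

*Proof.* For bounded $t$, the bound $n+1$ suffices. Assume that $t$ is large, and put

$$h=\lfloor\log(t/2)\rfloor,\qquad\rho=2^{h+1},\qquad m=\lfloor n/\rho\rfloor,\qquad R=\lfloor t/(8h)\rfloor .$$

These are positive integers, and $t/2<\rho\le t$.

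*The instance.* We build complete binary trees $T_1,\dots,T_{Rm}$ of height $h$, in $R$ consecutive rounds of $m$ trees each. The nodes built in round $r$ have size $\rho^{-r}$. Each $T_j$ has a secret leaf $\beta_j$. The sign words describing these leaves are independent and uniform.

The trees of one round receive disjoint sets of labels. We assign the smallest available labels in a fixed order, avoiding the labels on the paths to the secret leaves of earlier rounds. This is possible, since a round needs $m(2^h-1)\le n/2$ labels and all secret paths together use $Rmh\le n/4$.

The vectors $x(\beta_j)$ have disjoint supports. Let $x^*$ be their sum.

For $s\in V$, let $j$ be the first index for which $s$ does not select $\beta_j$ in $T_j$. Define $g^s$ as the answer of $T_j$ to $s$. If there is no such index, call $s$ *successful* and put $g^s=s$.

The spread is at most $n\rho^{R+1}$. This is at most $\kappa$, because $n\le\sqrt\kappa$ and

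$$(h+1)(R+1)\le4hR\le t/2.$$

Suppose that $s$ is answered by $T_j$, built in round $r$. A label of $T_j$ off its secret path can be used by another secret path only in a later round. So Lemma 3 applies with $\beta=\beta_j$ and $x=x^*$, and gives $\langle g^s,x^*\rangle<0$. By Property 1(a), every method must inspect a successful vertex.

*The cost.* An inspection of $s$ can be simulated by asking, for $j=1,2,\dots$, whether $\beta_j$ is the leaf selected by $s$, and stopping at the first negative reply. Indeed, the labels of $T_j$ depend only on earlier secrets, and its answer (6) does not depend on $\beta_j$. Each inspection causes at most one negative reply. A successful inspection confirms all the secrets.

Fix the random choices of the method and $\beta_1,\dots,\beta_{j-1}$. No later secret is questioned before $\beta_j$ is confirmed. Until then, the proposals for $\beta_j$ therefore follow a fixed sequence. Since $\beta_j$ is uniform among $2^h$ leaves, they receive at least $(2^h-1)/2$ negative replies on average.

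The expected number of inspections is thus at least

$$Rm\,\frac{2^h-1}{2}\ge R\,\frac{n}{2^{h+2}}\,2^{h-2}=\frac{Rn}{16}.$$

Some fixed choice of the secrets has at least this expected cost, and $R\ge ct/\log t$. ∎

### 4.3 Deterministic methods

Theorem 4 stops at order $n^2/\log n$, where about $\log n$ labels are permanently lost for every $n$ inspections. To lose only a constant number, we keep many leaves from one round to the next. Their ancestors also occupy labels, so we prune the tree on several time scales.

**Theorem 5.** *Let $n\ge2$, $\kappa\ge n^2$ and $\ell=\log\kappa\ge n$. Then*

$$D(n,\kappa)\ge c\,n\min\Big\{n,\ \frac{\ell}{\log n}\Big\}.$$

*Proof.* We may assume that $n$ is large and that the method never repeats an inspection. Let $B=2^b$ be the largest power of two not exceeding $n/12$. Put

$$k=\lfloor\log b\rfloor,\qquad B_j=B/4^j\quad(0\le j\le k),\qquad\rho=2^{4b+1}.$$

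For $b\ge4$ we have $4^k\le b^2\le B$, so all $B_j$ are integers.

An adversary maintains a labelled tree, initially a single leaf. It uses three operations.

- A *split* turns every leaf into a fork with two new leaves. Each new fork receives an unused label and the size $\rho^{-r}$, where $r$ is the number of the next round.
- A *deletion* removes a leaf, and then any nodes left without children. Their labels become unused.
- A *round* answers the next $B$ inspections by (6), deleting the selected leaf after each answer. Rounds are numbered from 1.

The following procedure starts and ends with $B_j$ leaves.

**Algorithm 1-** Play($j$)

- If $j=0$: split, then perform one round.
- If $j>0$:
  - split twice;
  - call Play($j-1$) twice;
  - delete arbitrary leaves until $B_j$ remain.

An *epoch* starts with one leaf, splits $b-2k$ times, calls Play($k$), and deletes all leaves but one. It contains $2^k$ rounds. The adversary performs $q$ epochs, where

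$$q=\Big\lfloor\min\Big\{\frac{n}{8b},\ \frac{\ell}{20b^2}\Big\}\Big\rfloor\ge1 .$$

*There are enough labels.* Let $d_j$ be the depth added by Play($j$). Then $d_0=1$ and $d_j=2+2d_{j-1}$, so $d_j=3\cdot2^j-2$.

Among the nodes made internal during a call of Play($j$), let $M_j$ be the largest number that can be present at one time. We have $M_0=B$. For $j>0$, the two splits create $3B_j$ internal nodes. At the end of the first recursive call there are $B_{j-1}$ leaves, each with $d_{j-1}$ ancestors made internal by that call. All its other internal nodes have been removed. Therefore

$$M_j\le3B_j+B_{j-1}d_{j-1}+M_{j-1}.$$

Summing gives

$$M_k\le B+3B\sum_{j\ge1}4^{-j}+B\sum_{j\ge0}4^{-j}(3\cdot2^j-2)=\frac{16}{3}B .$$

The current epoch thus holds at most $B_k+M_k\le6B\le n/2$ labels.

An epoch adds depth $b-2k+d_k\le4b$, and it leaves a tree that is a single path. The completed epochs therefore hold at most $4bq\le n/2$ labels. Hence every split can be performed.

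*The spread is at most $\kappa$.* All forks belong to the current epoch, so a path contains at most $4b$ of them. There are $R=2^kq\le bq$ rounds. By Lemma 3, the answers have spread at most $n\rho^{R+1}$, and

$$\log(n\rho^{R+1})\le\ell/2+(4b+1)(R+1)\le\ell/2+10b^2q\le\ell .$$

*The method cannot finish.* Consider an answer $g$ given in round $r$, and a leaf $\beta'$ present at any time after the accompanying deletion. Then $\beta'$ equals, or descends from, a leaf $\beta$ that was present but not selected when $g$ was given.

The ancestors of $\beta$ have kept their labels and sizes. Every other nonzero coordinate of $x(\beta')$ comes from a split after round $r$, so its absolute value is at most $\rho^{-r-1}$. Apply Lemma 3 to the tree as it stood when $g$ was given. We obtain $\langle g,x(\beta')\rangle<0$.

Thus, after each inspection and its deletion, every remaining leaf has a negative product with all answers so far. At least one leaf always remains. By Property 1(a), the method has not finished after

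$$RB\ \ge\ \frac b2\,q\,\frac n{24}\ \ge\ c\,n\min\{n,\ \ell/\log n\}$$

inspections. Put $g^s=s$ at all uninspected vertices. This gives a fixed slope system on which the method makes the same inspections. ∎

Theorem 4 gives the left side of (2) for $\ell\le n$. Theorem 5 gives it for $\ell\ge n$, since then $\log n\le\log\ell$.

## 5 Search algorithms and their complexity

We scale each returned vector so that $1\le|g_i^s|\le\kappa$. Positive scaling does not affect the hypothesis of Property 1(b).

Call $y\ne0$ an *open direction* if $\langle g^s,y\rangle\le0$ for every inspected $s$. By Property 1(b), it is enough to eliminate all open directions.

### 5.1 Moderate spread

We first adapt the classical centre of gravity method [12]. It rests on Grünbaum's theorem [5]: a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.

**Theorem 6.** *For $n\ge2$ and $\kappa\ge1$, we have $D(n,\kappa)\le2e\,n\ln(4n\kappa)$.*

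*Proof.* Let

$$K=\{x:\ \|x\|_1\le1,\ \ \langle g^s,x\rangle\le1/(4n)\text{ for every inspected } s\}.$$

This body always contains the $\ell_1$-ball of radius $1/(4n\kappa)$ about the origin.

Suppose that an open direction $y$ remains, with $\|y\|_1=1$. Then $y\in K$. Put $\delta=1/(2n)$, and let $p$ be the centroid of $K$. The body $(1-\delta)K+\delta y$ lies in $K$, has at least half its volume, and has centroid $p'=(1-\delta)p+\delta y$. So every closed half-space containing $p$ or $p'$ contains at least $1/(2e)$ of the volume of $K$.

Since $\|p\|_1+\|p'\|_1\ge\delta$, one of these two points, say $z$, has $\|z\|_1\ge1/(4n)$. Inspect a vertex $s$ compatible with $z$. By (5), $\langle g^s,z\rangle\ge1/(4n)$. The volume of $K$ is therefore multiplied by at most $1-1/(2e)$.

After $N$ such steps, $(4n\kappa)^{-n}\le\exp(-N/(2e))$. ∎

### 5.2 Large spread

For large $\kappa$, we replace volume by a count of points whose coordinates have low relative precision. We need a vertex whose slope vector, whatever it turns out to be, excludes many points with a margin that survives rounding.

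Put $\varepsilon=1/(6n^2)$. Say that $g$ *excludes* $x$ if

$$\langle g,x\rangle\ge\varepsilon\sum_i|g_ix_i| .$$

A finite set $A\subset\mathbb R^n$ with $|A|\ge n$ is in *general position* if any $n$ of its points are linearly independent. Forster's theorem [4] states that such a set admits an invertible matrix $T$ with

$$\frac1{|A|}\sum_{x\in A}\frac{(Tx)(Tx)^T}{\|Tx\|_2^2}=\frac1nI .$$

This theorem is used to obtain Euclidean margins in point location; see [8]. To obtain a margin relative to $\sum_i|g_ix_i|$, we combine it with the sign-flipping argument of Bang [2].

**Lemma 7.** *If $A$ is in general position, there is a vertex $s$ such that every $g$ with $s_ig_i>0$ for all $i$ excludes at least $|A|/(8n)$ points of $A$.*

*Proof.* Write $\mathbb E$ for the average over $A$. Exclusion is invariant under positive scaling of each point, so we may assume $\|Tx\|_2=1$ on $A$. Every linear form can be written $Z(x)=\langle v,Tx\rangle$. Hence

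$$\max_AZ^2\le\|v\|_2^2=n\,\mathbb EZ^2 . \tag{7}$$

Exclusion is also invariant when $x_i$ is divided, and $g_i$ multiplied, by the same positive number. The inequality $\max_AZ^2\le n\,\mathbb EZ^2$ does not depend on coordinates. We may therefore assume $\mathbb Ex_i^2=1/n$ for all $i$. Then $|x_i|\le1$ on $A$.

For $s\in V$, put $\phi_s(x)=1+\langle s,x\rangle/(2n)$. This lies in $[1/2,3/2]$ on $A$. Choose $s$ to maximize $\mathbb E\phi_s^2$. Reversing $s_i$ replaces $\phi_s$ by $\phi_s-s_ix_i/n$. Expanding the square, maximality gives

$$s_i\,\mathbb E(\phi_sx_i)\ge\frac{\mathbb Ex_i^2}{2n}=\frac1{2n^2}\qquad\text{for all } i. \tag{8}$$

Let $g$ have the signs of $s$, and scale it so that $\|g\|_1=1$. Put $Z(x)=\langle g,x\rangle$. Let $Z_+$ and $Z_-$ be its positive and negative parts, and let $\mu=\mathbb EZ_+$. By (8),

$$\frac32\mu-\frac12\mathbb EZ_-\ \ge\ \mathbb E(\phi_sZ)\ \ge\ \frac1{2n^2}.$$

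It follows that $\mu\ge2\varepsilon$ and $\mathbb E|Z|\le4\mu$.

Let $M=\max_A|Z|$. By (7), $M^2\le nM\,\mathbb E|Z|$, so $M\le4n\mu$. If $\theta$ is the fraction of points with $Z\ge\mu/2$, then $\mu\le\mu/2+\theta M$. Hence $\theta\ge1/(8n)$. These points are excluded, because $\mu/2\ge\varepsilon$ and $\sum_i|g_ix_i|\le1$. ∎

Now put

$$\eta=\varepsilon/4,\qquad\tau=\frac{\eta}{n\kappa},\qquad H=\lceil\eta^{-1}\ln(2/\tau)\rceil,$$

and let $\Gamma=\{0\}\cup\{\pm(1-\eta)^j:0\le j\le H\}$. Move each point of $\Gamma^n$ by at most $\tau/2$ in each coordinate, so as to obtain a set $A_0$ of $(2H+3)^n$ points in general position.

**Algorithm 2-**

- Set $A\leftarrow A_0$.
- While $A$ is not empty:
  - if $|A|\ge n$, choose $s$ by Lemma 7;
  - otherwise, choose $s$ compatible with a point of $A$;
  - inspect $s$, and remove from $A$ all points excluded by $g^s$.
- Extract a bounding simplex from the inspected vertices.

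**Theorem 8.** *Let $n\ge2$ and $\kappa\ge2$. On every slope system of spread at most $\kappa$, Algorithm 2 finds a bounding simplex with $O(n^2\log(n\log\kappa))$ inspections.*

*Proof.* While $|A|\ge n$, each step multiplies $|A|$ by at most $1-1/(8n)$. By (5), each later step removes at least one point. The number of inspections is therefore at most $8n^2\ln(2H+3)+n$. Since $H=O(n^2\log(n\kappa))$, this has the stated order.

Suppose that an open direction $y$ remains at the end, with $\|y\|_\infty=1$. Round each coordinate of $y$ toward zero to an element of $\Gamma$, and let $x$ be the corresponding point of $A_0$. Since $(1-\eta)^H\le\tau/2$,

$$|x_i-y_i|\le\eta|y_i|+\tau\qquad\text{for all } i.$$

Let $g$ be any inspected slope vector, and put $\sigma=\sum_i|g_iy_i|\ge1$. Then

$$\sum_i|g_i|\,|x_i-y_i|\le\eta\sigma+n\kappa\tau\le2\eta\sigma .$$

As $\langle g,y\rangle\le0$ and $\eta<1/4$, it follows that

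$$\langle g,x\rangle\le2\eta\sigma<4\eta(1-2\eta)\sigma\le\varepsilon\sum_i|g_ix_i| .$$

So $x$ was never excluded, although $A$ is empty. This contradiction shows that Property 1(b) applies. ∎

For $\kappa\ge n^2$, Theorem 6 gives $D(n,\kappa)=O(n\ell)$. This is the right side of (2) when $\ell\le n$. When $\ell\ge n$, Theorem 8 also gives $D(n,\kappa)=O(n^2\log\ell)$. The proof of (2) is complete.

*Remark.* Suppose that the entries are rationals with numerators and denominators of $b$ bits. Then $\kappa\le4^b$, and $O(n^2\log(nb))$ inspections suffice. The answers (6) that force $\Omega(n^2)$ inspections in Theorem 5 have integer entries of $O(n\log n)$ bits.

## 6 Conclusion

The two refinements suggested in [11] have different worst-case costs. Under the sign assumption (4), Hansen's expansion gives a bounding simplex from $n(n+1)/2$ enclosures of partial derivatives. Its lower bound then needs only $n+1$ values of $f$. With arbitrary slopes, a deterministic method can need $\Omega(n^2)$ complete slope vectors, and a randomized method $\Omega(n^2/\log n)$, even for a smooth convex function.

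These results concern the exact search. Any family of underestimations still gives some lower bound by linear programming over the box, and we make no claim about the cost of approximating the apex height in that way. Our upper bounds count inspections only; Algorithm 2 handles exponentially many points.

Two questions remain open. The first is to close the factor $\log\log\kappa$ in (2). The second is whether a number of inspections polynomial in $n$ suffices with no bound on the spread.
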